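# The Exact Bias of Risk Scores under Unknown Censoring

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Z-estimator solves finitely many equations, each an average of a score over the data. We ask how close it can come to consistency on right-censored data when the censoring law is unknown. The estimator may have $D$ parameters, nuisance parameters included, and its score may use $m$ observations at a time. If a fraction at least $e^{-L}$ of the population is at risk at the horizon, the least worst-case asymptotic error for the cumulative hazard is exactly
$$2D\,\operatorname{artanh}\Big(\tanh^{m+1}\frac{L}{4D}\Big).$$
The same quantity governs the $L_1$ location problem, up to factors that depend on neither $m$ nor $D$. The optimum is a life table with Chebyshev weights. The least favourable laws come from Uhrig's pulse sequence in quantum control, and are fitted to an arbitrary score by Ramsey's theorem and a fixed point argument.

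## 1 MOTIVATION

Pelckmans, De Brabanter, Suykens and De Moor [13] study learning machines that drive an empirical risk score to zero. For censored responses they propose a score that treats each observation separately and needs no censoring model, and they state that its root is consistent for the $\ell_1$ risk minimizer [13, Theorem 2].

This fails already for a location parameter. Let the lifetime $V$ and the censoring time $C$ be independent and uniform on $[0,2]$. The expected score of their program (38) is $1-\frac32P(V>\theta)^2$, so its root has $P(V>\theta)=\sqrt{2/3}$ instead of $1/2$. Reversing the inequality imposed on censored points gives $\sqrt{1/3}$.

One may try to repair such a score by adding nuisance parameters, or by letting it compare several observations, as rank methods do. *How much of the bias can these two repairs remove?*

Earlier work treats particular procedures or the possibility of exact consistency. The life table with fixed cells is in general inconsistent [4], and the Kaplan–Meier estimator has exponentially small bias [8]. Consistent losses for censored data use a fixed censoring horizon [14], or a known or estimated censoring law [3, 11]. The trade-off between parameters and observations was introduced in elicitation theory by Casalaina-Martin et al. [5], building on [7]. Their lower bounds on the number of observations concern exact elicitation with one parameter on a finite outcome space. We know of no earlier determination of the best achievable error as a function of both resources.

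This paper has two main results. Theorem 1 finds that error for the cumulative hazard, for all $m$ and $D$. Theorem 2 finds it up to constant factors for the $\ell_1$ location problem of [13]. Neither lower bound assumes that the score is rank based, smooth in the data, or the gradient of a loss.

Several tools are borrowed. Lemma 1 is the universality theorem of Yang and Liu [18] for Uhrig's decoupling sequence [16]. Lemma 2 is classical $L_1$ approximation theory [1], and Chebyshev polynomials have been used for bias reduction elsewhere, e.g. in [6, 17]. Using Ramsey's theorem to make a procedure order invariant goes back at least to [19] and appears in learning theory in [2]. The shifted grids are those of Kolmogorov and Ostrand [12], and the projection argument is that for variational inequalities [9].

Section 2 defines the scores and treats the cumulative hazard. Section 3 treats $\ell_1$ location. Throughout, $m,D\ge1$, and $|\cdot|$ is the maximum norm.

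## 2 RISK SCORES OF ORDER $m$

### 2.1 Z-estimators and their error

Let $V,C\ge0$ be independent with densities. We observe $Z=(Y,\Delta)$, where $Y=\min(V,C)$ and $\Delta=\mathbf 1\{V>C\}$. As in [13], $\Delta=1$ means censored. Write $P$ for the law of $Z$ and $R(t)=P(Y>t)$. While $R(t)>0$, the cumulative hazard of $V$ is
$$\Lambda(t)=-\log P(V>t)=\int_0^t\frac{P(Y\in ds,\ \Delta=0)}{R(s)}. \tag{1}$$
The same integral with $\Delta=1$ gives the cumulative hazard $\Lambda^C$ of $C$, and $\Lambda+\Lambda^C=-\log R$. Conversely, these two hazards exhibit any law of $Z$ in which $Y$ is bounded and has a density as arising from independent $V$ and $C$ [15]. We may therefore construct laws of $Z$ directly. Take the horizon to be $1$, fix $L>0$, and put
$$\mathcal P_L=\{P:\ R(1)\ge e^{-L}\}.$$

**Definition 1 (Risk Score of Order $m$).** *An $(m,D)$-score on a class $\mathcal P$ consists of a nonempty compact convex set $\Theta\subset\mathbb R^D$ and a bounded function $h(\theta;z_1,\dots,z_m)\in\mathbb R^D$, measurable in the data. Its expectation $r(\theta;P)=\mathbb E\,h(\theta;Z_1,\dots,Z_m)$ under iid sampling must satisfy:*

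*(A) $r(\cdot\,;P)$ is continuous whenever $Y$ has a density.*

*(B) If $P\in\mathcal P$ and $\langle r(\theta;P),\tilde\theta-\theta\rangle\ge0$ for all $\tilde\theta\in\Theta$, then $r(\theta;P)=0$.*

Condition (B) says that the boundary of $\Theta$ never stops a descent method short of a root. With (A) and Brouwer's theorem, it guarantees that a root exists. It holds if $r$ is the gradient of a convex risk with a global minimizer in $\Theta$. It also holds if $\Theta$ is a box and each $r_j$ is nonpositive on the lower $j$th face and nonnegative on the upper one.

The empirical score $r_{1:n}(\theta)$ is the average of $h$ over all $m$-tuples of distinct observations. For $m=1$ this gives the Z-estimators of [13]. The coordinate $\theta_D$ is the estimate, and $\theta'=(\theta_1,\dots,\theta_{D-1})$ collects the nuisance parameters. Any continuous function of $\theta$ can be made a coordinate by adding one equation.

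**Definition 2 (Asymptotic Error).** *For a score on $\mathcal P_L$, let*
$$\varepsilon_\nu(h)=\sup\{|\theta_D-\Lambda(1)|:\ P\in\mathcal P_L,\ \theta\in\Theta,\ |r(\theta;P)|\le\nu\},\qquad \varepsilon(h)=\lim_{\nu\downarrow0}\varepsilon_\nu(h).$$

Approximate roots are included because a finite sample cannot tell them from roots. They make up the confidence set (21) of [13]; see Corollary 1 below. If the roots are well separated uniformly in $P$, then $\varepsilon(h)=\varepsilon_0(h)$.

The answer is expressed through
$$f(\omega)=2\operatorname{artanh}(\rho^{m+1}),\quad \rho=\tanh(\omega/4),\qquad \mathcal E(L)=\mathcal E_{m,D}(L)=Df(L/D).$$
Differentiation gives $f'(\omega)=\frac{m+1}{2}\big/\sum_{i=0}^m\rho^{2i-m}$, which increases with $\omega$ and is at most $1/2$. Hence $\mathcal E$ is $\frac12$-Lipschitz, $\mathcal E(L)\le L/2$, and by convexity
$$\sum_{j=1}^Df(\lambda_jL)\ge\mathcal E(L)\quad\text{for all }\lambda\in\Sigma=\Big\{\lambda\in[0,1]^D:\sum_j\lambda_j=1\Big\}. \tag{2}$$

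### 2.2 The Chebyshev sign

Let $U_m(\cos\varphi)=\sin((m+1)\varphi)/\sin\varphi$ be the Chebyshev polynomial of the second kind, and let $\sigma=\operatorname{sign}U_m$ on $[-1,1]$.

**Lemma 1 (Decoupling Identity [18]).** *If $k\le m$ and $A\subset\{1,\dots,k\}$ has odd size, then*
$$\int_{-1<y_1<\dots<y_k<1}\ \prod_{i\in A}\sigma(y_i)\,dy=0.$$

**Proof:** We give the Fourier argument of [18] for completeness. Put $N=m+1$ and $\chi(\varphi)=\operatorname{sign}\sin N\varphi$. The function $\chi$ is odd, and its Fourier frequencies are odd multiples of $N$. After substituting $y=\cos\varphi$ and reversing the indices, the integral is $F_k(\pi)$, where $F_0=1$ and
$$F_j(\varphi)=\int_0^\varphi F_{j-1}(\psi)\,\chi(\psi)^{\mathbf 1\{j\in A\}}\sin\psi\,d\psi .$$
Let $e_j\in\{0,1\}$ be the parity of the size of $A\cap\{1,\dots,j\}$. We claim that $F_j$ is $2\pi$-periodic, is even if $e_j=0$ and odd if $e_j=1$, and has all its frequencies within distance $j$ of $(e_j+2\mathbb Z)N$.

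Assume this for $j-1$. The integrand then has its frequencies in the set claimed for $F_j$. If $e_j=0$, the integrand is odd, so $F_j$ is even and periodic, and its constant term is an allowed frequency. If $e_j=1$, the integrand is even, and it has mean zero because $j<N$. So $F_j$ is odd and periodic, with no new frequency.

Finally, $F_k$ is odd, continuous and $2\pi$-periodic, so $F_k(\pi)=0$. ■

Taking $A=\{k\}$ shows that $\sigma$ is orthogonal to all polynomials of degree less than $m$.

A *cell of width $\omega>0$* is an interval $[xe^{-\omega},x]$ with $x>0$. We give it the coordinate $y\in[-1,1]$ defined by
$$u=\tfrac12x(1-e^{-\omega})(y_0-y),\qquad y_0=\coth(\omega/2).$$
Thus $y$ increases as $u$ decreases.

**Lemma 2 (One Cell).** *On a cell of width $\omega$ we have $\int\sigma(y)\,du/u=2f(\omega)$. Moreover, there are a polynomial $q$ of degree $m-1$ and a constant $d$ such that every measurable $p$ with values in $[0,1]$ satisfies*
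$$\Big|\int\frac{p(u)}u\,du-d-\int p(u)q(u)\,du\Big|\le f(\omega). \tag{3}$$

**Proof:** With $\rho=\tanh(\omega/4)$ we have $y_0=(\rho+\rho^{-1})/2$, so
$$\frac{\sin\varphi}{y_0-\cos\varphi}=2\sum_{k\ge1}\rho^k\sin k\varphi.$$
The integral $\int_0^\pi\chi(\varphi)\sin k\varphi\,d\varphi$ equals $2/i$ if $k=iN$ with $i$ odd, and is zero otherwise. Therefore
$$\int\sigma\,\frac{du}u=\int_{-1}^1\frac{\sigma(y)\,dy}{y_0-y}=4\sum_{i\text{ odd}}\frac{\rho^{iN}}i=2f(\omega).$$

Let $q(u)=\big(1-U_m(y)/U_m(y_0)\big)/u$. This is a polynomial because $y=y_0$ at $u=0$. The sign of $1/u-q$ is $\sigma$, and $\int\sigma q=0$, so $\int|1/u-q|=2f(\omega)$. With $d=\frac12\int(1/u-q)$, the left side of (3) equals $|\int(p-\frac12)(1/u-q)|$, which is at most $f(\omega)$. ■

### 2.3 An optimal score

We spend the nuisance parameters on knots that cut the at-risk probability into $D$ cells of equal width. Let $x_j=e^{-jL/D}$. Apply Lemma 2 on $[x_j,x_{j-1}]$ to obtain $q_j(u)=\sum_{k<m}q_{jk}u^k$ and $d_j$.

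For $j<D$, let $\theta_j\in[0,2]$ and
$$h_j=x_j-\min(1,2-\theta_j)\,\mathbf 1\{Y_1>\min(\theta_j,1)\}. \tag{4}$$
Then $r_j=x_j-\tilde R(\theta_j)$, where $\tilde R$ equals $R$ on $[0,1]$ and falls linearly to zero on $[1,2]$. Put $t_0=0$, $t_D=2$ and $t_j=\theta_j$ otherwise. For $t\in[0,1]$ define
$$g(\theta',t)=\sum_{j=1}^D\Big[d_j+\mathbf 1\{\Delta_1=0,\ Y_1\le t,\ t_{j-1}<Y_1\le t_j\}\sum_{k<m}q_{jk}\prod_{i=2}^{k+1}\mathbf 1\{Y_i>Y_1\}\Big].$$

**Proposition 1 (Chebyshev Life Table).** *There is $K=K(m,D,L)$ such that, if $P\in\mathcal P_L$ and $|r_j|\le\nu$ for all $j<D$, then*
$$|\mathbb E\,g(\theta',t)-\Lambda(t)|\le\mathcal E(L)+K\nu\qquad(0\le t\le1). \tag{5}$$
*Consequently (4) and $h_D=\theta_D-g(\theta',1)$, with $|\theta_D|\le\sup|g|$, form an $(m,D)$-score with $\varepsilon_\nu(h)\le\mathcal E(L)+(K+1)\nu$.*

**Proof:** The variable $R(Y)$ is uniform on $[0,1]$. Let $p(u)=P(\Delta=0,\,Y\le t\mid R(Y)=u)$, which vanishes for almost all $u<x_D$. By (1) and the definition of $g$,
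$$\Lambda(t)=\sum_j\int_{x_j}^{x_{j-1}}\frac{p(u)}u\,du,\qquad \mathbb E\,g=\sum_j\Big[d_j+\int_{\{\tilde R(t_j)\le u<\tilde R(t_{j-1})\}}p\,q_j\,du\Big].$$
Within $[x_D,1]$, the $j$th domain of integration on the right differs from the $j$th cell by a set of length at most $2\nu$. So (3) gives (5) with $K=2\sum_j\max_{[0,1]}|q_j|$.

Condition (A) holds because $Y$ has no atoms. Condition (B) follows from the signs of $r$ on the faces of the box. ■

### 2.4 Laws that a score cannot separate

A *profile* is a list of numbers $a_{j\delta}\ge|b_{j\delta}|$, for $j\le D$ and $\delta\in\{0,1\}$, together with $v_1,v_2\ge0$, such that $\sum a_{j\delta}+v_1+v_2=1$. On the $j$th of $D$ copies of $[-1,1]\times\{0,1\}$, place the density
$$\tfrac12\big(a_{j\delta}\pm b_{j\delta}\,\sigma(y)\big). \tag{6}$$
Its mass does not depend on the sign.

Map the copies, one after another, into the time interval $(0,\frac13)$ by strictly increasing piecewise affine maps, with jumps allowed, and read $\delta$ as $\Delta$. Add a *tail* of uncensored masses $v_1$ and $v_2$, uniform on $(\frac23,1)$ and $(1,2)$ respectively. The resulting laws $P^+$ and $P^-$, with all signs $+$ or all signs $-$, are called *realizations* of the profile.

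We use the following discretization. Fix $0<\beta<1/m$. Cut $[-1,1]$ into $J$ *pieces* of length at most $\beta$ on which $\sigma$ is constant; note that $J\ge m$. Fix also a finite family of disjoint intervals in $(0,\frac13)$, called *slots*. To *place* a copy on a set of $J$ slots is to map its $i$th piece affinely onto the $i$th of these slots.

An *elementary law* is either the uniform law on a slot $s$ with a fixed label $\delta$, written $(s,\delta)$, or one of the two tail laws. We may assume that $h$ is symmetric in the observations. For elementary laws $\mu_i$, define the *coefficients*
$$H(\theta;\mu_1,\dots,\mu_m)=\int h(\theta;\cdot)\,d\mu_1\cdots d\mu_m.$$
By polarization and (A), they are continuous in $\theta$.

Let $A$ and $W$ be disjoint sets of slots, with $A$ of size $J$. Call $A$ *$\eta$-homogeneous at $\theta$ over $W$* if the following holds. For every $k\le m$, all labels $\delta_1,\dots,\delta_k$, and all elementary laws $\mu_{k+1},\dots,\mu_m$ on $W$ or the tail, the vectors
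$$H\big(\theta;(s_1,\delta_1),\dots,(s_k,\delta_k),\mu_{k+1},\dots,\mu_m\big),\qquad s_1<\dots<s_k\text{ in }A, \tag{7}$$
lie within $\eta$ of one another.

**Lemma 3 (Changing One Sign).** *Suppose that all coefficients at $\theta$ have norm at most $1$.*

*(i) There is a nondecreasing function $\mathrm{Ram}$, depending only on $m,D,\beta,J$, such that any $\mathrm{Ram}(\#W)$ slots outside $W$ include a set that is $\beta$-homogeneous at $\theta$ over $W$.*

*(ii) Let $A$ be $3\beta$-homogeneous at $\theta$ over $W$. Let $\alpha^\pm$ be the two measures (6) for one copy, placed on $A$. Let $\mu$ be a nonnegative combination of elementary laws on $W$ and the tail, such that $\mu+\alpha^\pm$ has mass one. Then*
$$|r(\theta;\mu+\alpha^+)-r(\theta;\mu+\alpha^-)|\le6m^2\beta .$$

**Proof:** (i) Partition $[-1,1]^D$ into cubes of side at most $\beta$. Colour each $k$-set of slots by the list of cubes containing the vectors (7), as the labels and the $\mu_i$ vary. The number of colours is bounded in terms of $m,D,\beta$ and $\#W$. Apply the finite Ramsey theorem for $k=1,\dots,m$ in turn.

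(ii) Make $m$ independent draws. Each is either an elementary law from $\mu$ or a point $(y,\delta)$ from (6). A point selects the elementary law with label $\delta$ on the slot of its piece. Since $\sigma$ is constant on pieces, $r(\theta;\mu+\alpha^\pm)$ is the expected coefficient of the $m$ selected laws.

The *pattern* of the draws consists of the laws drawn from $\mu$ and the word $\delta_1\dots\delta_k$ of labels of the other draws, read in increasing order of $y$. Its probability depends on the sign only through
$$\int_{y_1<\dots<y_k}\prod_{i=1}^k\big(a_{j\delta_i}\pm b_{j\delta_i}\sigma(y_i)\big)\,dy .$$
Expand the product. Terms with an even number of factors $\sigma$ do not depend on the sign, and the others vanish by Lemma 1. So the pattern has the same law under both signs.

Let $\Phi$ be the function of the pattern given by (7) on the first $k$ slots of $A$. Unless two draws fall in the same piece, the selected coefficient is within $3\beta$ of $\Phi$. Each piece has mass at most $\beta$, so this exception has probability at most $\binom m2\beta$. Both expectations are thus within $3\beta+m(m-1)\beta\le3m^2\beta$ of $\mathbb E\,\Phi$. ■

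Lemma 3 handles one value of $\theta$. But the nuisance parameters respond to the law, and can move a knot into the middle of any fixed copy. We therefore let the law depend on $\theta$ and look for a fixed point. Exactly $D$ copies suffice because $\theta'$ ranges over a space of dimension $D-1$.

**Proposition 2 (A Common Root).** *Let a profile depend continuously on $(\lambda,\tau)\in\Sigma\times[-1,1]$, with $a_{j0}=a_{j1}=0$ whenever $\lambda_j=0$, and with all realizations in $\mathcal P$. Let $h$ be an $(m,D)$-score on $\mathcal P$, let $c\in\mathbb R$, and let $0<\nu<1$. Then there are $\theta\in\Theta$, a pair $(\lambda,\tau)$, and realizations $P^\pm$ of its profile such that $r(\theta;P^+)=0$ and one of the following holds:*

*(a) $\tau\in\{-1,1\}$ and $\tau(\theta_D-c)\ge0$;*

*(b) $|\theta_D-c|\le\nu$ and $|r(\theta;P^-)|\le\nu$.*

**Proof:** Since $\nu$ is arbitrary, we may rescale so that $|h|\le1$. Put $\beta=\nu/(6Dm^2)$.

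*Slots.* Define $M_D,M_{D-1},\dots,M_1$ in this order by
$$M_j=\mathrm{Ram}\big(D2^DJ+M_{j+1}+\dots+M_D\big).$$
Choose blocks $B_1,\dots,B_D$ of slots, consecutive in time, with $M_j$ slots in $B_j$. There are now finitely many coefficients, each uniformly continuous on $\Theta$. Choose $0<w\le\nu$ so that each changes by at most $\beta$ when $\theta$ moves by at most $2w$.

*Grids.* For $j=1,\dots,D$, let $\mathcal G_j$ be the grid of open cubes of side $w$ in $\mathbb R^{D-1}$ whose walls in each coordinate lie at $w(j/D+\mathbb Z)$. A coordinate of $\theta'$ can lie on a wall of at most one grid. There are $D$ grids and $D-1$ coordinates, so $\theta'$ lies in an open cube of at least one grid.

We may therefore define a continuous $\lambda(\theta')\in\Sigma$ by taking $\lambda_j$ proportional to the distance from $\theta'$ to the walls of $\mathcal G_j$. For $D=1$ there is a single cube and $\lambda_1=1$. Each cube meets at most $2^{D-1}$ cubes of any other grid.

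*Homogeneous sets.* Treat $j=1,\dots,D$ in order. For each $Q\in\mathcal G_j$, pick $\theta_Q\in\Theta\cap(Q\times[c-w,c+w])$, or any point of $\Theta$ if this set is empty. Let $W_Q$ consist of $B_{j+1},\dots,B_D$ and of the sets $A_{Q'}$ already chosen for cubes $Q'$ of earlier grids that meet $Q$. Its size is at most $D2^DJ+M_{j+1}+\dots+M_D$. By Lemma 3(i), we can choose $A_Q\subset B_j$ that is $\beta$-homogeneous at $\theta_Q$ over $W_Q$.

*The laws.* Let $\tau(\theta)$ be $(\theta_D-c)/w$, truncated to $[-1,1]$. Realize the profile of $(\lambda(\theta'),\tau(\theta))$ by placing copy $j$ on $A_Q$, where $Q\in\mathcal G_j$ contains $\theta'$. If there is no such cube, copy $j$ has no mass. Call the resulting laws $P_\theta^\pm$.

The placement of copy $j$ changes only across the walls of $\mathcal G_j$, where its mass tends to zero. Hence the weights of the elementary laws in $P^+_\theta$ are continuous in $\theta$, and so is $r(\theta;P^+_\theta)$.

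*The fixed point.* Let $\Pi$ be the Euclidean projection onto $\Theta$. By Brouwer's theorem, some $\theta$ satisfies
$$\theta=\Pi\big(\theta-r(\theta;P^+_\theta)\big).$$
This is the hypothesis of (B) for the law $P_\theta^+$, so $r(\theta;P_\theta^+)=0$.

If $|\theta_D-c|\ge w$, then (a) holds. Otherwise $|\theta-\theta_Q|\le2w$ for each cube $Q$ containing $\theta'$, so $A_Q$ is $3\beta$-homogeneous at $\theta$ over $W_Q$. All other copies in use are placed within $W_Q$. Change the signs of the copies one at a time. By Lemma 3(ii), $|r(\theta;P^-_\theta)|\le6Dm^2\beta=\nu$, which is (b). ■

We now choose the profiles.

**Lemma 4 (Least Favourable Profiles).** *Let $L'>0$, $0<p<1$ and $0<\gamma\le2\min(p,1-p)\,\mathcal E(L')$. There are numbers $a_{j\delta},b_{j\delta}$, continuous in $(\lambda,\tau)$ and vanishing when $\lambda_j=0$, such that all realizations have the following properties at time $\frac13$, however the remaining mass is divided between $v_1$ and $v_2$.*

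*(i) $R\ge e^{-L'}$ and $\Lambda^C\le(1-p)L'+\gamma$.*

*(ii) If $\tau\ge0$, then $\Lambda\ge pL'+\gamma$ under $P^+$.*

*(iii) If $\tau\le0$, then $\Lambda\le pL'-\gamma$ under $P^-$. If $\tau=-1$, this also holds under $P^+$.*

**Proof:** Put $u_j=\exp(-L'(\lambda_1+\dots+\lambda_j))$ and $\kappa=\gamma/\big(2\sum_jf(\lambda_jL')\big)$. By (2), $\kappa\le\min(p,1-p)$. For $\tau=0$, set
$$(a_{j0},a_{j1},b_{j0},b_{j1})=(u_{j-1}-u_j)\,(p,\ 1-p,\ \kappa,\ -\kappa).$$
Along copy $j$, the at-risk probability falls from $u_{j-1}$ to $u_j$ as an affine function of $y$. So $y$ is the coordinate of a cell of width $\lambda_jL'$, on which the conditional probability of being uncensored is $p\pm\kappa\sigma(y)$. By (1) and Lemma 2,
$$\Lambda(\tfrac13)=pL'\pm\gamma,\qquad\Lambda^C(\tfrac13)=(1-p)L'\mp\gamma,\qquad R(\tfrac13)=e^{-L'}.$$

For $\tau>0$, relabel a fraction $\tau$ of the censored density as uncensored. This leaves $R$ unchanged, raises $\Lambda$ and lowers $\Lambda^C$.

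For $\tau<0$, move a fraction $|\tau|$ of the uncensored density to the tail. On $[0,\frac13]$ this raises $R$ and lowers both hazards. At $\tau=-1$ we have $\Lambda(\frac13)=0\le pL'-\gamma$ for both signs. Both operations preserve the form (6). ■

### 2.5 The minimax error

**Theorem 1 (Exact Minimax Error).** *For all $m,D\ge1$ and $L>0$, the minimum of $\varepsilon(h)$ over the $(m,D)$-scores on $\mathcal P_L$ is*
$$\mathcal E_{m,D}(L)=2D\,\operatorname{artanh}\Big(\tanh^{m+1}\frac L{4D}\Big).$$

**Proof:** Proposition 1 gives the upper bound. For the lower bound, use Lemma 4 with $L'=L$, $p=\frac12$, $\gamma=\mathcal E(L)$ and $v_1=0$. All realizations lie in $\mathcal P_L$ and have $\Lambda(1)=\Lambda(\frac13)$.

Apply Proposition 2 with $c=L/2$ to this family, with $\tau$ replaced by $-\tau$. In each of the cases (a) and (b), Lemma 4 provides $P\in\{P^+,P^-\}$ with $|r(\theta;P)|\le\nu$ such that either
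$$\Lambda(1)\ge c+\gamma\ \text{ and }\ \theta_D\le c+\nu,\qquad\text{or}\qquad\Lambda(1)\le c-\gamma\ \text{ and }\ \theta_D\ge c-\nu.$$
Thus $\varepsilon_\nu(h)\ge\mathcal E(L)-\nu$. Let $\nu\downarrow0$. ■

In particular, no score of finite order and dimension has zero error. For $m=1$ the minimum is $D\log\cosh(L/2D)$. For fixed $m$ and large $D$ it is asymptotic to $\frac L2(L/4D)^m$, so a bias of order $n^{-1/2}$ takes on the order of $n^{1/(2m)}$ parameters.

For $D=1$ the error decays geometrically in $m$ with ratio $\tanh(L/4)$, which is about $1-2e^{-L/2}$ for large $L$. By comparison, the Nelson–Aalen estimator on $m$ observations has worst-case bias $\int_{e^{-L}}^1(1-u)^m\,du/u$, with ratio $1-e^{-L}$.

**Corollary 1 (Finite Samples).** *Let $n\ge m$ and $0<\alpha<\frac12$. For the score of Proposition 1 and every $P\in\mathcal P_L$, with probability at least $1-\alpha$, all $\theta\in\Theta$ satisfy*
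$$|\theta_D-\Lambda(1)|\le\mathcal E(L)+K'\Big(|r_{1:n}(\theta)|+\sqrt{\log(n/\alpha)/n}\Big),$$
*where $K'=K'(m,D,L)$. Conversely, let $h$ be any $(m,D)$-score with $|h|\le1$, and let $\nu>0$. There are $P\in\mathcal P_L$ and $\theta$ with $|\theta_D-\Lambda(1)|\ge\mathcal E(L)-\nu$ such that, with probability at least $1-\alpha$,*
$$|r_{1:n}(\theta)|\le\nu+\sqrt{2\log(2D/\alpha)/\lfloor n/m\rfloor}.$$

**Proof:** By Hoeffding's inequality [10], a U-statistic of order $m$ whose kernel lies in $[0,1]$ deviates from its mean by $x$ or more with probability at most $2\exp(-2\lfloor n/m\rfloor x^2)$. With Theorem 1 and a union bound, this gives the converse.

The random part of the optimal score is a bounded linear combination of values of $m+1$ families of kernels: the one in (4), and $\mathbf 1\{\Delta_1=0,Y_1\le t\}\prod_{i=2}^{k+1}\mathbf 1\{Y_i>Y_1\}$ for $k<m$. Each family is monotone in its parameter and has a continuous mean. Apply the inequality at $n+1$ parameter values that divide the range of the mean evenly, and interpolate by monotonicity. This bounds $\sup_\theta|r_{1:n}-r|$ by a multiple of $\sqrt{\log(n/\alpha)/n}$. Proposition 1 completes the proof. ■

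Without nuisance parameters, the lower bound holds even for exact roots, however flat the score may be.

**Proposition 3 (Exact Roots).** *Every $(m,1)$-score on $\mathcal P_L$ has $\varepsilon_0(h)\ge\mathcal E_{m,1}(L)$.*

**Proof:** Suppose not. Choose $L'<L$ with $\gamma=\mathcal E(L')>\varepsilon_0(h)$, and put $c=L'/2$. Use the profile of Lemma 4 with $p=\frac12$, $\tau=0$ and $v_1=0$. Its realizations have $\Lambda(1)=c\pm\gamma$ and $R(1)=e^{-L'}$. For elementary laws $\mu_1,\dots,\mu_m$, put
$$P^\pm_\xi=\Big(1-\sum_i\xi_i\Big)P^\pm+\sum_i\xi_i\mu_i .$$
By (1), there is $0<\zeta\le1/m$, independent of the slots, such that for $\xi\in[0,\zeta]^m$ these laws lie in $\mathcal P_L$ and $\Lambda(1)$ moves by less than $\gamma-\varepsilon_0(h)$. All roots under $P_\xi^+$ then exceed $c$, and all roots under $P_\xi^-$ lie below $c$. Hence $c\in\Theta$, and (A) and (B) force
$$r(c;P^+_\xi)<0<r(c;P^-_\xi). \tag{8}$$

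Take $\mathrm{Ram}(m)+m$ slots, for a value of $\beta$ fixed below. By (8), the coefficients at $c$ are not all zero. Rescale $h$ so that the largest has absolute value $1$, and let it be $H(c;\mu_1,\dots,\mu_m)$. Place the copy on a $\beta$-homogeneous set over the slots of these $\mu_i$.

The map $\xi\mapsto r(c;P_\xi^+)$ is a polynomial of degree at most $m$ in $m$ variables. Polarization on the face $\sum\xi_i=1$ recovers $H(c;\mu_1,\dots,\mu_m)=\pm1$ as a fixed linear functional of this polynomial. By equivalence of norms, its maximum absolute value on $[0,\zeta]^m$ is at least some $\zeta'>0$ depending only on $m$ and $\zeta$.

Choose $\beta$ with $6m^2\beta<\zeta'$. At the maximizing $\xi$, Lemma 3(ii) shows that the two scores in (8) have the same sign, a contradiction. ■

## 3 CENSORED $\ell_1$ LOCATION

We return to the problem of [13] with a constant covariate, where the target is the median of $V$. Let $L>\log2$, and let
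$$\mathcal M_L=\{P\in\mathcal P_L:\ \Lambda(1)\ge\log2\}$$
be the laws whose median is reached within the horizon. Now $\theta_D\in[0,1]$ is a time. Its actual $\ell_1$ risk score in the sense of [13] is $2P(V\le\theta_D)-1=1-2e^{-\Lambda(\theta_D)}$.

**Definition 3 (Residual Risk Score).** *For a score on $\mathcal M_L$ with $0\le\theta_D\le1$ on $\Theta$, let*
$$\varepsilon^{\rm loc}(h)=\lim_{\nu\downarrow0}\ \sup\{|2P(V\le\theta_D)-1|:\ P\in\mathcal M_L,\ \theta\in\Theta,\ |r(\theta;P)|\le\nu\}.$$

**Theorem 2 (Optimal $\ell_1$ Z-estimators).** *Let $k_L=\min\big(\frac{\log2}L,\,1-\frac{\log2}L\big)$. For all $m,D\ge1$, the infimum over $(m,D)$-scores on $\mathcal M_L$ satisfies*
$$\tfrac25\,k_L\,\mathcal E_{m,D}(L)\ \le\ \inf_h\varepsilon^{\rm loc}(h)\ \le\ 3\,\mathcal E_{m,D}(L).$$

**Proof:** Write $\mathcal E=\mathcal E(L)$ and $k=k_L$.

*Upper bound.* If $2\mathcal E>\log2$, then $3\mathcal E>1$ and any score will do. Otherwise use (4) and
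$$h_D=g(\theta',\theta_D)-\log2+\mathcal E.$$
Condition (A) holds as before. At a point satisfying the hypothesis of (B), the first $D-1$ scores vanish. Then (5) gives $r_D\le0$ if $\theta_D=0$ and $r_D\ge0$ if $\theta_D=1$. So (B) holds.

If $|r(\theta;P)|\le\nu$, then (5) puts $\Lambda(\theta_D)$ within $(K+1)\nu$ of the interval $[\log2-2\mathcal E,\ \log2]$. Therefore
$$\varepsilon^{\rm loc}(h)\le e^{2\mathcal E}-1\le2\mathcal E/\log2\le3\mathcal E.$$

*Lower bound.* Put $\gamma=k\mathcal E/2$, $L'=L-\gamma$ and $p=(\log2)/L'$. Since $\mathcal E\le L/2$, we have $\gamma\le kL/4\le(\log2)/4$. Hence $p\ge k$ and $1-p\ge(kL-\gamma)/L\ge3k/4$. Also $\mathcal E(L')\ge\mathcal E-\gamma/2\ge7\mathcal E/8$. So $\gamma\le2\min(p,1-p)\,\mathcal E(L')$, and Lemma 4 applies.

Take $v_2=e^{-L}$ and give the rest of the tail to $v_1$. Every realization has $R(1)=e^{-L}$ and
$$\Lambda(1)=L-\Lambda^C(\tfrac13)\ge L-(1-p)L'-\gamma=\log2.$$
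It therefore lies in $\mathcal M_L$.

Apply Proposition 2 with $c=\frac12$ and $\nu<\frac16$. By Lemma 4, there is $P\in\{P^+,P^-\}$ with $|r(\theta;P)|\le\nu$ such that either
$$\Lambda(\tfrac13)\ge\log2+\gamma\ \text{ and }\ \theta_D\ge\tfrac13,\qquad\text{or}\qquad\Lambda(\tfrac13)\le\log2-\gamma\ \text{ and }\ \theta_D\le\tfrac23.$$
The function $\Lambda$ is nondecreasing, and constant on $[\frac13,\frac23]$. In both cases $|\Lambda(\theta_D)-\log2|\ge\gamma$, and so
$$|2P(V\le\theta_D)-1|\ge1-e^{-\gamma}\ge0.9\,\gamma\ge\tfrac25k\mathcal E.\qquad\blacksquare$$

Location is a special case of regression. The lower bound therefore also limits any score for censored regression whose model includes a constant covariate.

## 4 CONCLUSION

Under unknown censoring, every risk score of finite order and dimension has positive worst-case asymptotic error. For the cumulative hazard the least possible error is $\mathcal E_{m,D}(L)$. It falls polynomially in the number of parameters and geometrically in the number of observations per score, and an explicit life table attains it.

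Three points remain open. For $D\ge2$ the lower bound concerns roots up to an arbitrarily small tolerance, and we have not proved it for exact roots that lack uniform separation. The optimal hazard score is the gradient of a convex loss when $D=1$, but we do not know whether a convex loss attains the optimum for $D\ge2$. Finally, Theorem 2 leaves a gap, depending only on $L$, in the constant for the median.
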